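# Sobolev Thresholds for $G$-Brownian-Motion-Driven Stochastic Differential Equations and Their Applications to Invariance Principles

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far the local Lipschitz condition can be relaxed for stochastic differential equations driven by a nondegenerate $G$-Brownian motion ($G$-SDEs) in dimension $d\ge2$. Let the covariance range over all matrices between $\underline\sigma^2I$ and $\overline\sigma^2I$, let $K=\overline\sigma^2/\underline\sigma^2>1$, and let $p_K$ be the best exponent in the Alexandrov–Bakelman–Pucci inequality for this ellipticity ratio. We prove that $p_K$ is the critical Sobolev exponent for the drift, for all $K$ outside an at most countable set. For $p>p_K$, continuous drifts in $W^{1,p}_{\rm loc}$ and continuous invertible diffusion coefficients in $W^{1,2p}_{\rm loc}$ yield, under a Lyapunov condition, a unique global solution, convergence of the Euler–Maruyama scheme in capacity, and an invariance principle. For $p<p_K$, there is a continuous periodic drift in $W^{1,p}_{\rm loc}$ for which the equation with additive noise has several adapted solutions and no solution in Peng's space $M_G^2$. In the plane no $K$ is exceptional, and the threshold is $2K/(K+1)$. For $d\ge3$ and $K$ close to $1$ it is $d/2$. The case $p=p_K$ is left open.

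## 1. Introduction

Invariance principles describe the long-time behavior of a stochastic system through an inequality for a Lyapunov function [19]. This inequality involves no derivatives of the coefficients. Their regularity is needed only to produce a unique solution, and nondegenerate Brownian noise makes much of it unnecessary. By the theorems of Zvonkin [26] and Veretennikov [23], an equation with additive Brownian noise has a unique strong solution for every bounded measurable drift.

When the covariance of the noise is only known to lie in a set $\Gamma$, the corresponding model in Peng's theory [20] is the $G$-SDE
$$
{\rm d}x(t)=f(x(t))\,{\rm d}t+g(x(t))\,{\rm d}B(t)+h(x(t))\,{\rm d}\langle B\rangle(t),\qquad x(0)=x_0. \tag{1.1}
$$
It is well posed for Lipschitz coefficients [12, 20], under Osgood-type conditions [3], and for locally Lipschitz coefficients with a Lyapunov function [18]. None of these results takes advantage of nondegenerate noise. Peng, Zhou, Lin and Mao [21] established invariance principles in the locally Lipschitz setting and proposed weakening that hypothesis. Outside the $G$-framework, Zhao [25] treated Hölder drifts with random coefficients, under a Malliavin differentiability assumption that uncertain volatilities need not satisfy. Hess-Childs and Rowan [15] showed that pathwise uniqueness can fail for Brownian noise, using time-dependent drifts bounded in a Hölder space of negative order.

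In this article we locate the boundary of well-posedness on the Sobolev scale. It depends on the amount of uncertainty, through the infimum $p(\Gamma)$ of the exponents for which the Alexandrov–Bakelman–Pucci (ABP) inequality holds for operators with coefficients in $\Gamma$. To our knowledge, this boundary has not been identified before.

The article proceeds as follows. Section 2 fixes the notions of solution. It also defines exponents $\underline p\le p(\Gamma)\le\overline p$, obtained by approximating $\Gamma$ from inside and from outside. Throughout, $x$ and $B$ have the same dimension $d\ge2$, and $\Gamma$ is a compact convex set of positive definite matrices. Section 3 proves the following result.

**Theorem 1.1.** *Let $p>\overline p$. Let $f,g,h$ be continuous, with $f,h\in W^{1,p}_{\rm loc}$, $g\in W^{1,2p}_{\rm loc}$ and $g$ invertible, or more generally let Assumption 3.1 hold. Suppose that nonnegative functions $V\in C^{2,1}(\mathbb R^d\times\mathbb R_+)$, $\gamma\in L^1_{\rm loc}(\mathbb R_+)$ and $\eta\in C(\mathbb R^d)$ satisfy*
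$$
\lim_{|x|\to\infty}\inf_{t\ge0}V(x,t)=\infty,\qquad \mathcal LV(x,t)\le\gamma(t)-\eta(x),
$$
*where $\mathcal L$ is given by (2.1).*

1. *Equation (1.1) has a global solution, unique quasi-surely. It is quasi-continuous, and the Euler–Maruyama scheme converges to it in capacity, uniformly on bounded time intervals.*
2. *If $\gamma\in L^1(\mathbb R_+)$, then quasi-surely $V(x(t),t)$ has a finite limit and ${\rm dist}(x(t),{\rm Ker}\,\eta)\to0$.*

The proof combines established tools: the maximal function method [5, 7, 24] and the compactness argument of Gyöngy and Krylov [14]. Our main result is that the exponent for the drift cannot be lowered past $\underline p$. It is proved in Sections 4 and 5.

**Theorem 1.2.** *Suppose that $\Gamma$ contains two distinct proportional matrices, and let $1\le p<\underline p$. There is a periodic vector field $b\in W^{1,p}_{\rm loc}$, Hölder continuous of every order less than one, such that the equation*
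$$
{\rm d}x(t)=b(x(t))\,{\rm d}t+{\rm d}B(t),\qquad x(0)=x_0, \tag{1.2}
$$
*has the following properties for $x_0=0$ and every $T>0$.*

1. *It has two adapted solutions that differ on $[0,T]$ on an event of capacity one.*
2. *It has no quasi-continuous solution on $[0,T]$. In particular, it has no solution in $M_G^2([0,T])$, and its Euler–Maruyama scheme does not converge uniformly on $[0,T]$ in capacity.*

*If $\underline p>d/2$, then $b$ can be chosen so that both properties hold for every $x_0\in\mathbb R^d$.*

The proof has three parts. From the failure of the ABP inequality we construct volatilities under which a function of small $L^p$ norm has a large time average, with polynomial bounds on all derivatives. We use these functions as amplitudes of rapidly oscillating drifts, and a small modulation of the volatility makes two nearby solutions separate through infinitely many scales in a short time. Finally, we show that a quasi-continuous solution of (1.2) must be the only solution, which turns nonuniqueness into nonexistence.

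For the standard uncertainty set the two theorems meet.

**Corollary 1.3.** *Let $\Gamma_K=\{a:\underline\sigma^2I\le a\le\overline\sigma^2I\}$ with $K=\overline\sigma^2/\underline\sigma^2>1$, and put $p_K=p(\Gamma_K)$. For all $K$ outside an at most countable set, Theorem 1.1 applies to every $p>p_K$ and Theorem 1.2 to every $p\in[1,p_K)$. Moreover:*

1. *If $d=2$, no $K$ is exceptional and $p_K=2K/(K+1)$.*
2. *If $d\ge3$, there is $K_d>1$ such that no $K\in(1,K_d)$ is exceptional, and $p_K=d/2$ for these $K$.*
3. *Always $\max\{d/2,\ dK/(K+d-1)\}\le p_K<d$. Thus $p=d$ is the smallest exponent that works for all $K$.*

The planar value rests on the solution of Pucci's conjecture in two dimensions by Astala, Iwaniec and Martin [2]. Section 6 gives two examples, one of them in $G$-stochastic control, and Section 7 lists what remains open. The elliptic estimates are proved in the Appendix.

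## 2. Preliminaries

Let $B$ be the canonical process on the space $\Omega$ of continuous $\mathbb R^d$-valued paths starting at $0$. Write $a:S={\rm tr}(aS)$ and $G(S)=\frac12\max_{a\in\Gamma}a:S$. The *covariance* of an Itô process $X$ means ${\rm d}\langle X\rangle/{\rm d}t$.

A *driver* is a continuous martingale starting at $0$, on any filtered probability space, whose covariance lies in $\Gamma$. Let $\mathcal Q$ be the set of laws of drivers. The $G$-expectation and its capacity are $\hat{\mathbb E}=\sup_{Q\in\mathcal Q}E_Q$ and $c=\sup_{Q\in\mathcal Q}Q$; see [8, 9]. A property holds quasi-surely if it fails only on a set of capacity zero. With summation over repeated indices, set
$$
\mathcal LV=V_t+V_{x_i}f^i+G\Big(\big(V_{x_k}(h^{kij}+h^{kji})+V_{x_kx_l}g^{ki}g^{lj}\big)_{i,j}\Big). \tag{2.1}
$$
We write $U_r(y)$ for the open ball, and $U_r=U_r(0)$. Periodic functions on $\mathbb R^d$ are functions on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. Constants $C$ may change from line to line.

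**Definition 2.1 (Solutions).** A *solution* of (1.1) is a Borel process on $\Omega$ which, under every $Q\in\mathcal Q$, is continuous, is adapted to the completed canonical filtration, and satisfies (1.1). It is *quasi-continuous* if each $x(t)$ is a limit in capacity of continuous functions of $B|_{[0,t]}$. A *solution with driver $N$* is a continuous adapted process on the space carrying $N$ that satisfies (1.1) with $N$ in place of $B$.

A solution in $M_G^2$ in the sense of [20] has $x(t)\in L_G^1(\Omega_t)$, and so it is quasi-continuous. For bounded coefficients the converse follows from moment bounds and the description of $L_G^2$ in [8].

**Definition 2.2 (ABP Exponents).** Let $p(\Gamma)$ be the infimum of those $p\ge1$ for which there is a constant $C$ with
$$
\max_{\overline U_1}|u|\le C\,\|a:D^2u\|_{L^p(U_1)} \tag{2.2}
$$
for all smooth $a:\mathbb R^d\to\Gamma$ and all $u\in C^\infty(\overline U_1)$ vanishing on $\partial U_1$. Set
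$$
\underline p=\sup\{p(\Gamma'):\Gamma'\subset{\rm ri}\,\Gamma\},\qquad \overline p=\inf\{p(\Gamma'):\Gamma\subset{\rm int}\,\Gamma'\}.
$$
Here $\Gamma'$ ranges over compact convex sets of positive definite matrices, and ${\rm ri}$ denotes the relative interior.

Alexandrov's theorem [13, Theorem 9.1] gives $p(\Gamma)\le d$. Testing (2.2) on $u(x)=\chi(x/r)$, with $\chi$ a bump function and $r\to0$, gives $p(\Gamma)\ge d/2$.

The next lemma is a form of Krylov's estimate. Its proof is in Appendix 8.1.

**Lemma 2.3.** *Let $X$ be an Itô process with bounded drift and covariance in $\Gamma'$, and let $p>p(\Gamma')$. For every nonnegative Borel $F\in L^p(\mathbb R^d)$ and every $T$, we have $\int_0^TF(X)\,{\rm d}t<\infty$ almost surely.*

**Lemma 2.4 (Compactness).** *Let $f,g,h$ be bounded and continuous. Suppose that continuous adapted processes $X^n,Y^n$ satisfy the integral form of (1.1) with a common driver $N^n$, up to errors that tend to zero in probability, locally uniformly in time. Then a subsequence of $(N^n,X^n,Y^n)$ converges in law to a triple $(N,X,Y)$ in which $X$ and $Y$ are solutions with the common driver $N$.*

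**Proof.** After subtracting the errors, Kolmogorov's criterion shows that $(N^n,\langle N^n\rangle,X^n,Y^n)$ is tight. Let $(N,S,X,Y)$ be a limit. Since $\Gamma$ is closed and convex, $S(t)-S(s)\in(t-s)\Gamma$. The martingales $N^n$ and $N^n(N^n)^\top-\langle N^n\rangle$ have moments bounded uniformly in $n$. Hence $N$ and $NN^\top-S$ are martingales in the filtration generated by the limit, and $N$ is a driver. The integrals converge by [17, Theorem 2.2]. ∎

## 3. Invariance Principle for Sobolev Coefficients

In stabilization problems the noise vanishes at the equilibrium. The following hypothesis allows this, and it includes all locally Lipschitz coefficients.

**Assumption 3.1.** The functions $f,g,h$ are continuous, and each $y\in\mathbb R^d$ satisfies one of the following conditions.

- (a) $f,g,h$ are Lipschitz near $y$.
- (b) $g(y)$ is invertible, and near $y$ we have $f,h\in W^{1,p}$ and $g\in W^{1,2p}$.
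- (c) $y=0$, and $|f(x)|+|g(x)|+|h(x)|\le C|x|$ near $0$.

**Proposition 3.2.** *Let Assumption 3.1 hold with $p>\overline p$. Two solutions $X,Y$ with the same driver and initial value coincide for as long as both are defined.*

**Proof.** Choose $\Gamma'$ with $\Gamma\subset{\rm int}\,\Gamma'$ and $p(\Gamma')<p$. Around a point $y$ of type (b), take a small ball $U$ on which
$$
g(y)^{-1}g(x)\,\Gamma\,\big(g(y)^{-1}g(x)\big)^\top\subset\Gamma'. \tag{3.1}
$$
A continuous Sobolev function $\varphi$ satisfies, at all pairs of points,
$$
|\varphi(x)-\varphi(x')|\le C|x-x'|\big(\mathsf M|\nabla\varphi|(x)+\mathsf M|\nabla\varphi|(x')\big),
$$
where $\mathsf M$ is the Hardy–Littlewood maximal operator; see [7]. Apply this to the coefficients multiplied by a cutoff. Since $p>1$, we obtain $F\in L^p(\mathbb R^d)$ such that, for distinct $x,x'\in U$,
$$
\frac{|f(x)-f(x')|+|h(x)-h(x')|}{|x-x'|}+\frac{|g(x)-g(x')|^2}{|x-x'|^2}\le F(x)+F(x'). \tag{3.2}
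$$
Around a point of type (a), (3.2) holds with $F$ constant. Countably many such balls cover all points of these two types.

Let $\tau=\inf\{t:X(t)\ne Y(t)\}$. Fix one of the balls $U$ and work on the event $\{\tau<\infty,\ X(\tau)\in U\}$, from time $\tau$ until $X$ or $Y$ leaves $U$. The process $I(t)=\int_\tau^t(F(X)+F(Y))\,{\rm d}s$ is finite. In case (b), this follows from (3.1) and Lemma 2.3 applied to $g(y)^{-1}X$ and $g(y)^{-1}Y$, continued after the exit time by the increments of the driver.

By (3.2) and Itô's formula, $e^{-CI}|X-Y|^2$ is a nonnegative local supermartingale starting at zero. So $X=Y$ for some time after $\tau$, and the event is null. In case (c), Gronwall's inequality shows that a solution which reaches $0$ stays there. Thus the solutions never separate. ∎

**Proof of Theorem 1.1.** Let $X$ be a solution with any driver, defined up to a stopping time. By Itô's formula and the definition of $G$,
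$$
V(X(t),t)+\int_0^t\eta(X)\,{\rm d}s-\int_0^t\gamma\,{\rm d}s \tag{3.3}
$$
is a local supermartingale. Therefore the probability that $|X|$ reaches $R$ by time $T$ is at most
$$
\epsilon(R)=\Big(V(x_0,0)+\int_0^T\gamma\,{\rm d}s\Big)\Big/\inf_{|x|\ge R,\ t\ge0}V(x,t),
$$
which tends to zero as $R\to\infty$.

Let $x^n$ be the Euler–Maruyama scheme, obtained by evaluating the coefficients in (1.1) at $x^n(\lfloor nt\rfloor/n)$. Each $x^n(t)$ is a continuous function of finitely many values of $B$ and $\langle B\rangle$. It is therefore a limit in capacity of continuous functions of $B|_{[0,t]}$.

Suppose that $(x^n)$ is not Cauchy in capacity. Then there are $\varepsilon,T>0$, laws $Q_j\in\mathcal Q$ and indices $n_j,n_j'\to\infty$ with
$$
Q_j\Big(\sup_{[0,T]}|x^{n_j}-x^{n_j'}|\ge\varepsilon\Big)\ge\varepsilon .
$$
Choose $R$ with $\epsilon(R)<\varepsilon$, and multiply the coefficients by a compactly supported cutoff equal to one on $\overline U_R$. The modified schemes agree with the original ones until they leave $U_R$. By uniform continuity of the modified coefficients, Lemma 2.4 applies to them. The limit $(X,Y)$ gives probability at least $\varepsilon$ to the closed event
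$$
\Big\{\sup_{[0,T]}|X-Y|\ge\varepsilon\Big\}\cup\Big\{\sup_{[0,T]}(|X|\vee|Y|)\ge R\Big\}.
$$
By Proposition 3.2, $X=Y$ until they leave $U_R$. The event thus has probability at most $\epsilon(R)$, a contradiction.

Hence $x^n$ converges in capacity, and a subsequence converges quasi-surely. The limit $x$ is quasi-continuous and satisfies (1.1) under each $Q$. Proposition 3.2 gives uniqueness.

Now let $\gamma\in L^1$ and fix $Q\in\mathcal Q$. The process (3.3) is bounded below, so it converges. Consequently $\int_0^\infty\eta(x(t))\,{\rm d}t<\infty$, the limit of $V(x(t),t)$ exists, and $x$ is bounded.

Take $\varphi\in C_c^\infty(\{\eta>0\})$. The drift and the covariance of $\varphi(x(t))$ are bounded by $C\eta(x(t))$, so $\varphi(x(t))$ converges. Its limit is zero because $|\varphi|\le C\eta$. Using countably many $\varphi$, we see that $Q$-almost surely all limit points of $x$ lie in ${\rm Ker}\,\eta$. Since $Q$ was arbitrary, the proof is complete. ∎

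**Remark 3.3.** In case (c), $\log|X|$ has bounded drift and covariance near the origin. A solution with $x_0\ne0$ therefore never reaches $0$. For such $x_0$, the proof needs $V$ and the bound on $\mathcal LV$ only on $(\mathbb R^d\setminus\{0\})\times\mathbb R_+$.

## 4. Quasi-Continuous Existence Implies Uniqueness

For Brownian equations, strong existence and uniqueness in law imply pathwise uniqueness [6]. The next theorem is an analogue for (1.2). Its proof perturbs the noise so that the quasi-continuous solution tracks any other given solution.

**Theorem 4.1.** *Let $b$ be bounded and uniformly continuous, and suppose that (1.2) has a quasi-continuous solution $x$ on $[0,T]$. Then every solution $Y$ with a driver $N$ satisfies $Y(t)=x(t,N)$ on $[0,T]$ almost surely.*

**Proof.** For each $t$, the variable $x(t)$ agrees quasi-surely with a Borel function $\xi_t$ of $B|_{[0,t]}$. Given $\varepsilon\in(0,1)$, choose $r\in(0,\varepsilon)$ such that $|b(y)-b(y')|\le\varepsilon/4$ whenever $|y-y'|\le2r$. Take a partition $(t_i)$ of $[0,T]$ with mesh at most $r/(8\|b\|_\infty+4)$.

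Define $N^\varepsilon=N+\int_0^\cdot u\,{\rm d}s$ recursively by
$$
u(t)=\varepsilon\,\frac{Y(t_i)-\xi_{t_i}(N^\varepsilon)}{|Y(t_i)-\xi_{t_i}(N^\varepsilon)|},\qquad t_i\le t<t_{i+1},
$$
with $0/0=0$, and $u=0$ after $T$. Let $P$ be the underlying probability. Since $\Gamma$ is uniformly elliptic, Girsanov's theorem gives an equivalent probability $P^\varepsilon$ under which $N^\varepsilon$ is a driver. The density ${\rm d}P/{\rm d}P^\varepsilon$ is bounded in $L^2(P^\varepsilon)$, uniformly in $\varepsilon$. Hence
$$
P(N^\varepsilon\in\mathcal E)\le C\,c(\mathcal E)^{1/2}\qquad\text{for all Borel }\mathcal E\subset\Omega. \tag{4.1}
$$
In particular, $X=x(\cdot,N^\varepsilon)$ satisfies $X(t_i)=\xi_{t_i}(N^\varepsilon)$ and solves (1.2) along the path $N^\varepsilon$, almost surely.

The difference $\Delta=Y-X$ satisfies $\Delta(0)=0$ and $\Delta'=b(Y)-b(X)-u$. It moves by at most $r/4$ on each interval of the partition. Whenever $r\le|\Delta(t)|\le2r$, we therefore have $u(t)\cdot\Delta(t)\ge\frac\varepsilon2|\Delta(t)|$, and so $|\Delta|'\le-\varepsilon/4$. It follows that $|\Delta|\le r<\varepsilon$ on $[0,T]$.

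Thus $x(t,N^\varepsilon)\to Y(t)$ in probability as $\varepsilon\to0$. Also $N^\varepsilon\to N$ uniformly, so $\varphi(N^\varepsilon)\to\varphi(N)$ for every continuous $\varphi$. Approximating $x(t)$ in capacity by such functions and using (4.1), we obtain $x(t,N^\varepsilon)\to x(t,N)$ in probability. Hence $Y(t)=x(t,N)$. ∎

## 5. Ill-Posedness Below the Threshold

From now on $\Gamma$ contains two distinct proportional matrices. Its affine hull then contains $0$, so ${\rm ri}\,\Gamma$ is open in the linear span of $\Gamma$.

The following proposition is the only place where the condition $p<\underline p$ is used. We prove it in Appendix 8.2.

**Proposition 5.1 (Concentration).** *Let $1\le p<\underline p$. There are a compact convex set $\Gamma'\subset{\rm ri}\,\Gamma$, a number $\delta\in(0,\frac12]$ and an integer $k\ge1$ with the following property. For every large $\Lambda$ there are smooth periodic functions $A:\mathbb R^d\to\Gamma'$ and $F\ge0$ such that*
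$$
\|F\|_{L^p(\mathbb T^d)}\le\Lambda^{-\delta},\qquad\|F\|_{C^2}+\|A\|_{C^2}\le\Lambda^k. \tag{5.1}
$$
*Moreover, let $X$ be any Itô process with drift bounded by $1$, with covariance $\theta(t)A(X(t))$ for some adapted $\theta\in[\frac12,2]$, and with $|X(0)|\le\Lambda^{\delta-1/2}$. Then, with probability at least $1-C\Lambda^{-\delta}$,*
$$
\int_0^tF(X)\,{\rm d}s\ge\Lambda t-1\qquad\text{for all }t\le\Lambda^{\delta-1}. \tag{5.2}
$$
*If $\underline p>d/2$, no restriction on $X(0)$ is needed.*

We also use the Itô–Tanaka trick, as in [11], in the following form.

**Lemma 5.2 (Averaging).** *Let $X$ be an Itô process with drift bounded by $1$ and covariance $a(t)\in\Gamma$. Let $\xi$ be an adapted scalar process such that $\xi-X_1$ is $2$-Lipschitz in time. Let $\psi$ be continuous and $8$-periodic with mean zero. For $\varphi\in C_b^2(\mathbb R^d)$ and $0<z\le1$,*
$$
E\sup_{t\le1}\Big|\int_0^t\varphi(X)\,\psi(\xi/z)\,a_{11}\,{\rm d}s\Big|\le Cz\,\|\psi\|_\infty\|\varphi\|_{C^2}.
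$$

**Proof.** Let $\Psi$ be the periodic mean-zero solution of $\Psi''=\psi$. Apply Itô's formula to $2z^2\varphi(X)\Psi(\xi/z)$. The term containing $\Psi''$ is the integral to be estimated. The boundary terms, the other drift terms and the martingale integrand are bounded by $Cz\|\psi\|_\infty\|\varphi\|_{C^2}$. Doob's inequality finishes the proof. ∎

The lemma averages oscillations against ${\rm d}\langle X_1\rangle$, whereas the drift acts through ${\rm d}t$. We exploit the difference by slowing the noise wherever the drift pushes two solutions apart. This is the rectifying effect of state-dependent diffusion known in physics [4]. Deducing nonuniqueness from separation across successive scales is also the strategy of [15].

**Proof of Theorem 1.2.**

*Step 1: the drift.* Take $\Gamma',\delta,k$ from Proposition 5.1, and fix $\kappa\in(0,\frac12]$ with $[1-\kappa,1+\kappa]\,\Gamma'\subset\Gamma$. Let $\Lambda_1$ be a large power of $2$, let $z_0=1$, and put
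$$
\Lambda_{n+1}=\Lambda_n^{k+1},\qquad z_n=\Lambda_n^{-(3k+1)n},\qquad\tau_n=\Lambda_n^{\delta-1}.
$$
Then $z_n/z_{n+1}$ and $1/(8z_n)$ are integers for $n\geq1$, and
$$
\Lambda_n^{3k}z_n\le z_{n-1}/\Lambda_n,\qquad\sum_{j>n}\tau_j\le\tau_n. \tag{5.3}
$$
Let $A_n,F_n$ be the functions associated with $\Lambda_n$. Fix a smooth $8$-periodic function $\zeta$ of mean zero such that $\zeta'=1$ on $[0,2]$ and $\zeta=\min\zeta$ on $[4,5]$. Define
$$
\beta_n(x)=z_nF_n(x)\,\zeta(x_1/z_n),\qquad b=\sum_{n\ge1}\beta_n\,e_1 .
$$
By (5.1), $|\beta_n|\le Cz_n\Lambda_n^k$ and $|\nabla\beta_n|\le CF_n+Cz_n\Lambda_n^k$. Hence
$$
\|\beta_n\|_{W^{1,p}(\mathbb T^d)}\le C\Lambda_n^{-\delta},\qquad\|\beta_n\|_{C^\alpha}\le C\Lambda_n^kz_n^{1-\alpha}.
$$
Both bounds are summable, the second for every $\alpha<1$. So $b$ has the stated regularity. Taking $\Lambda_1$ large, we also have $\sum_n\|\beta_n\|_\infty\le1$.

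*Step 2: the volatility.* Fix large integers $n_0\le\nu$, and let $b^\nu=\sum_{n\le\nu}\beta_ne_1$. Constants below do not depend on $n_0$, $n$ or $\nu$. We consider two solutions $X$ and $X+Ze_1$ for the smooth drift $b^\nu$ with a common driver, where $X(0)=x_0$ and $Z(0)=z_{\nu+1}$.

The driver is built in stages $n=\nu,\nu-1,\dots,n_0$. Stage $n$ starts with $Z=z_{n+1}$. It *succeeds* when $Z$ reaches $z_n$. It *fails* if, before that, $Z$ reaches $e^{-3}z_{n+1}$ or the stage has lasted for time $\tau_n$. After a failure, or after the last stage, the covariance is kept constant.

Put
$$
D_j(x,z)=F_j(x)\int_0^1\zeta'\Big(\frac{x_1+uz}{z_j}\Big){\rm d}u
=F_j(x)\,\frac{z_j}{z}\Big[\zeta\Big(\frac{x_1+z}{z_j}\Big)-\zeta\Big(\frac{x_1}{z_j}\Big)\Big].
$$
During stage $n$, let $D=\sum_{j=n}^\nu D_j(X,Z)$ and take ${\rm d}N=a^{1/2}{\rm d}W$. Here $W$ is a Brownian motion and
$$
a=\big(1-\kappa\,{\rm sat}(D)\big)A_n(X)\in\Gamma,\qquad{\rm sat}(r)=\max\{-1,\min\{r,1\}\}.
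$$
The resulting system for $(X,Z)$ has Lipschitz coefficients, so the construction is well defined.

*Step 3: one stage.* Restart time at the beginning of stage $n$, and assume that $X(0)$ is admissible in Proposition 5.1 for $\Lambda=\Lambda_n$.

The quotient $(\beta_j(x+ze_1)-\beta_j(x))/z$ differs from $D_j(x,z)$ by at most $Cz_j\Lambda_j^k$. The function $\sum_{j<n}\beta_j$ has Lipschitz constant at most $C\Lambda_{n-1}^k$. Hence $(\log Z)'\ge D-C\Lambda_{n-1}^k$. By the choice of $a$,
$$
D=\frac{D\,a_{11}}{(A_n)_{11}(X)}+\kappa D\,{\rm sat}(D).
$$
Since $D\,{\rm sat}(D)\ge|D|-1$, we obtain
$$
(\log Z)'\ge\frac{D\,a_{11}}{(A_n)_{11}(X)}+\kappa|D|-C\Lambda_{n-1}^k. \tag{5.4}
$$

To treat the first term, apply Lemma 5.2 with $\varphi=F_j/(A_n)_{11}$, $\psi=\zeta'$, $\xi=X_1+uZ$ and $z=z_j$. Here $\|\varphi\|_{C^2}\le C\Lambda_j^{3k}$. Integrating over $u$ and summing over $j$ gives, by (5.3),
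$$
E\sup_t\Big|\int_0^t\frac{D\,a_{11}}{(A_n)_{11}(X)}\,{\rm d}s\Big|\le C\sum_{j\ge n}z_j\Lambda_j^{3k}\le\frac C{\Lambda_n}, \tag{5.5}
$$
where $t$ ranges over the stage.

To treat the second term, fix nonzero continuous $8$-periodic functions $\chi,\tilde\chi$ with values in $[0,1]$, supported in $[0,1]$ and $[4,5]$ modulo $8$, respectively. Let
$$
\psi_n(y)=\chi(y)\,\tilde\chi(yz_n/z_{n+1}).
$$
This function is $8$-periodic. Its mean $\bar\psi_n$ tends to the product of the means of $\chi$ and $\tilde\chi$, which is positive.

Suppose that $\psi_n(x_1/z_n)>0$ and $e^{-3}z_{n+1}\le z\le z_n$. Then:

- $D_n(x,z)=F_n(x)$, because $\zeta'=1$ on $[0,2]$;
- $D_{n+1}(x,z)\ge0$, because $\zeta(x_1/z_{n+1})=\min\zeta$;
- $\sum_{j\ge n+2}|D_j(x,z)|\le C\sum_{j\ge n+2}\Lambda_j^kz_j/z_{n+1}\le1$, by (5.3).

Thus $|D|\ge\psi_n(X_1/z_n)F_n(X)-1$ throughout the stage. Let $\bar a_{11}$ be the maximum of $a_{11}$ over $\Gamma$. Then
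$$
\psi_nF_n\ge\frac{a_{11}}{\bar a_{11}}\,\bar\psi_nF_n+\frac{a_{11}}{\bar a_{11}}\,(\psi_n-\bar\psi_n)F_n .
$$
The first term on the right is at least a fixed positive multiple of $F_n$. Lemma 5.2 applies to the second. Combining this with (5.4) and (5.5), we find a constant $c_0\in(0,1]$ such that
$$
\log\frac{Z(t)}{z_{n+1}}\ge c_0\int_0^tF_n(X)\,{\rm d}s-C\Lambda_{n-1}^kt-R(t),\qquad E\sup_t|R(t)|\le\frac C{\Lambda_n}.
$$

Now use (5.2), Markov's inequality and $\Lambda_{n-1}^k=\Lambda_n/\Lambda_{n-1}$. For large $n$, with probability at least $1-C\Lambda_n^{-\delta}$,
$$
\log\frac{Z(t)}{z_{n+1}}\ge\frac{c_0}2\Lambda_nt-2\qquad\text{throughout the stage.}
$$
On this event $Z$ does not reach $e^{-3}z_{n+1}$. Nor can the stage last for time $\tau_n$, because for large $n$
$$
\frac{c_0}2\Lambda_n^\delta-2>(3k+1)(k+1)(n+1)\log\Lambda_n=\log\frac1{z_{n+1}} .
$$
So the stage succeeds.

*Step 4: all stages.* By (5.3), stage $n$ starts by time $\tau_n$ if it starts at all. If $x_0=0$, then $E\sup_{t\le\tau_n}|X(t)|^2\le C\tau_n$. The starting point of stage $n$ is therefore admissible except on an event of probability $C\Lambda_n^{-\delta}$. If $\underline p>d/2$, it is always admissible, whatever $x_0$ is. By the strong Markov property and Step 3,
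$$
P\Big(\sup_{t\le2\tau_{n_0}}Z(t)\ge z_{n_0}\Big)\ge1-C\Lambda_{n_0}^{-\delta}.
$$

Let $\nu\to\infty$. Since $b^\nu\to b$ uniformly and $Z(0)\to0$, Lemma 2.4 gives two solutions $X,Y$ of (1.2) with a common driver. The event above is closed, so
$$
P\Big(\sup_{t\le2\tau_{n_0}}|X(t)-Y(t)|\ge z_{n_0}\Big)\ge1-C\Lambda_{n_0}^{-\delta}. \tag{5.6}
$$
Given $T$, take $n_0$ so large that $2\tau_{n_0}\le T$ and the right side is positive. Theorem 4.1 then excludes a quasi-continuous solution on $[0,T]$. A uniform limit in capacity of the Euler–Maruyama scheme would be such a solution. This proves assertion 2.

Finally, $b$ is parallel to $e_1$. Along each path of $B$, equation (1.2) therefore reduces to a scalar ordinary differential equation for $x_1-B_1$, with a bounded continuous right side. Its least and greatest solutions are monotone limits of solutions with Lipschitz drifts, so they are Borel and adapted. They differ whenever the equation along the path has two solutions. Letting $n_0\to\infty$ in (5.6) proves assertion 1. ∎

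The proof of Corollary 1.3 is in Appendix 8.3.

## 6. Illustrative Examples: $G$-Stochastic Control and the Size of the Uncertainty

**Example 6.1.** We stabilize a system whose vector field need not be locally Lipschitz. Let $\Gamma=\Gamma_K$ and $p>\overline p$. Suppose that $f$ is continuous, that $f\in W^{1,p}_{\rm loc}(\mathbb R^d\setminus\{0\})$, that $|f(x)|\le C|x|$ near $0$, and that $x\cdot f(x)\le L|x|^2$ everywhere.

Let $\Pi=xx^\top/|x|^2$ and $\varepsilon^2=1/(4K(d-1))$. Consider (1.1) with $h=0$ and
$$
g(x)=\mu|x|\big(\Pi+\varepsilon(I-\Pi)\big),\qquad\mu>0.
$$
Assumption 3.1 holds. For $V=|x|^{1/2}$ and $x\ne0$,
$$
\mathcal LV\le\frac V2\Big[L+\frac{\mu^2}2\Big(-\frac{\underline\sigma^2}2+\varepsilon^2(d-1)\overline\sigma^2\Big)\Big]=\frac V2\Big[L-\frac{\mu^2\underline\sigma^2}8\Big].
$$
Suppose that $\mu^2\underline\sigma^2>8L$. By Theorem 1.1 and Remark 3.3, the controlled system has a unique global solution from each initial value, and this solution tends to $0$ quasi-surely.

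**Example 6.2.** Widening the uncertainty can destroy the solution of a fixed equation. Let $d=2$. For $40I\le a\le50I$ the threshold is $10/9$, and for $40I\le a\le60I$ it is $6/5$. Let $b$ be the drift given by Theorem 1.2 for the larger set and $p=8/7$.

For the smaller set, Theorem 1.1 applies with $V=(1+|x|^2)^{1/2}$, constant $\gamma$ and $\eta=0$. So (1.2) has a unique solution in $M_G^2$ from every initial value. For the larger set, it has no such solution from any initial value.

Under each deterministic piecewise constant volatility, the kind simulated in [21], the equation is strongly well posed by [23]. Testing those scenarios one at a time therefore does not reveal the loss of well-posedness.

## 7. Conclusion

For nondegenerate $G$-SDEs, the Sobolev regularity required of the drift is governed by the ABP exponent of the uncertainty set. Above $\overline p$, solutions exist, can be approximated in capacity and obey the invariance principle, under the usual Lyapunov condition. Below $\underline p$, both uniqueness and existence in $M_G^2$ can fail as soon as the intensity of the noise is uncertain.

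Several questions remain. We have not treated the critical exponent itself. For $d\ge3$ we have not excluded exceptional values of $K$, which would be jumps of the function $K\mapsto p_K$. We also make no claim that the exponent $2p$ for the diffusion coefficient is optimal.

## 8. Appendix

### 8.1. Proof of Lemma 2.3

By Girsanov's theorem we may assume that $X$ has no drift. First let $F\ge0$ be smooth. By the Evans–Krylov theory for Bellman equations [16], there is $u\in C^2(\overline U_R)$ with
$$
\tfrac12\max_{a\in\Gamma'}a:D^2u=-F\ \text{ in }U_R,\qquad u=0\ \text{ on }\partial U_R.
$$
The maximum principle gives $u\ge0$.

Given $\varepsilon>0$, a partition of unity and the convexity of $\Gamma'$ give a smooth $a:\mathbb R^d\to\Gamma'$ with $\frac12a:D^2u\ge-F-\varepsilon$ in $U_R$. Let $v$ be the smooth solution of $\frac12a:D^2v=-F-\varepsilon$ with zero boundary values. The maximum principle and the rescaled inequality (2.2) give $u\le v\le C_R\|F+\varepsilon\|_{L^p(U_R)}$.

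Let $\varepsilon\to0$ and apply Itô's formula to $u(X)$. If $\tau_R$ is the exit time from $U_R$, we obtain
$$
E\int_0^{T\wedge\tau_R}F(X)\,{\rm d}t\le C_R\|F\|_{L^p(U_R)}.
$$
The expected occupation measure thus has a density in $L^{p/(p-1)}$, and the estimate extends to Borel $F$. Since $\tau_R\to\infty$, the lemma follows. ∎

### 8.2. Proof of Proposition 5.1

**The case $\underline p=d/2$.** Here $p<d/2$. Let $A$ be a constant matrix in ${\rm ri}\,\Gamma$, and let $R=\Lambda^{\delta-1/2}$. Let $F$ be the periodic extension of $\Lambda\chi(x/R)$, where $0\le\chi\in C_c^\infty(U_3)$ equals one on $U_2$. Then
$$
\|F\|_{L^p(\mathbb T^d)}\le C\Lambda^{1-(1-2\delta)d/(2p)} .
$$
So (5.1) holds with $k=3$ if $\delta$ is small and $\Lambda$ is large. The probability that $X$ moves a distance $R$ by time $\Lambda^{\delta-1}$ is at most $C\Lambda^{\delta-1}/R^2=C\Lambda^{-\delta}$. Otherwise $F(X)=\Lambda$ up to that time, which gives (5.2).

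**The case $\underline p>d/2$.** Norms on $\mathbb T^d$ increase with $p$, so we may assume $d/2<p<\underline p$. Choose a compact convex $\Gamma_0\subset{\rm ri}\,\Gamma$ with $p(\Gamma_0)>p$, and let $q=p/(p-1)$.

For a matrix field $M$, write ${\rm div}^2M=\partial_i\partial_jM_{ij}$. Every smooth periodic elliptic field $a$ has a unique invariant density. This is a smooth periodic $w>0$ with ${\rm div}^2(wa)=0$ and $\int w=1$. The equation $a:D^2v=\varphi$ has a periodic solution exactly when $\int\varphi w=0$.

*Step 1: the invariant densities of $\Gamma_0$-valued fields are unbounded in $L^q$.* Suppose that they are bounded. We derive (2.2) for $\Gamma_0$, which contradicts $p(\Gamma_0)>p$.

Let $a:\mathbb R^d\to\Gamma_0$ and $F\ge0$ be smooth, with $F\in L^p(\mathbb R^d)$. Let $u_{y,r}\ge0$ solve $a:D^2u=-F$ in $U_r(y)$ with zero boundary values. We claim that
$$
\inf_{U_{r/4}(y)}u_{y,r}\le Cr^{2-d/p}\|F\|_{L^p(\mathbb R^d)}. \tag{8.1}
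$$
By scaling, take $y=0$ and $r=1/4$. Using a cutoff supported in $U_{1/3}$, modify $a$ and $F$ outside $U_{1/4}$ so that they become periodic. We keep $a\in\Gamma_0$ and $F\ge0$, and the new norm $\|F\|_{L^p(\mathbb T^d)}$ is at most the old norm.

By our supposition, $\lambda=\int Fw\le C\|F\|_p$. Let $v$ be the periodic solution of $a:D^2v=\lambda-F$ with $\min v=0$. Since $a:D^2v\le\lambda$, the weak Harnack inequality [13, Theorem 9.22], on a ball containing a period cell, gives $\inf_{U_{1/16}}v\le C\lambda$. The maximum principle gives $u_{0,1/4}\le v+C\lambda(1-|x|^2)$. This proves (8.1).

Now fix $y\in U_1$, and put $r_j=2^{1-j}$ and $u_j=u_{y,r_j}$. The difference $u_j-u_{j+1}$ is a nonnegative solution of the homogeneous equation in $U_{r_j/2}(y)$. The Krylov–Safonov Harnack inequality [13, Corollary 9.25] and (8.1) give
$$
(u_j-u_{j+1})(y)\le C\inf_{U_{r_j/4}(y)}u_j\le C2^{-j(2-d/p)}\|F\|_p .
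$$
Since $u_j(y)\to0$ and $p>d/2$, summation yields $u_0(y)\le C\|F\|_p$.

Finally, let $u$ be as in (2.2). Choose $F$ with $F\ge|a:D^2u|$ on $U_1$ and with $\|F\|_p$ arbitrarily close to $\|a:D^2u\|_{L^p(U_1)}$. Because $U_1\subset U_2(y)$, the maximum principle gives $|u(y)|\le u_0(y)$. This is (2.2).

*Step 2: concentration with quantitative bounds.* Step 1 gives no control of derivatives. We obtain it by iterating a single example, in the spirit of the staircase constructions of convex integration [1].

Choose $\varepsilon\in(0,\frac14)$ so small that
$$
\Gamma_1=\{(a-\varepsilon a')/(1-\varepsilon):a,a'\in\Gamma_0\}\subset{\rm ri}\,\Gamma .
$$
This compact convex set contains $\Gamma_0$. Let $\Gamma'\subset{\rm ri}\,\Gamma$ be a compact convex neighborhood of $\Gamma_1$ in the span of $\Gamma$.

By Step 1, fix a smooth periodic $a:\mathbb R^d\to\Gamma_0$ with invariant density $w$ such that $m=\varepsilon w$ satisfies $\int m^q\ge2^{q+1}$. Put $M=wa$ and $\bar M=\int M\in\Gamma_0$. For a large integer $\ell$, define
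$$
P_0=1,\qquad P_{j+1}(x)=P_j(x)\,m(\ell^jx).
$$
Differentiating $\log P_j$ shows that
$$
|\nabla^iP_j|\le C_i\,\ell^{(j-1)i}P_j, \tag{8.2}
$$
with $C_i$ independent of $j$ and $\ell$. For $n\ge1$, set
$$
M_n^0=\bar M+\sum_{j<n}P_j\big(M(\ell^jx)-\bar M\big)
=P_n\bar M+\sum_{j<n}P_j\,w(\ell^jx)\big(a(\ell^jx)-\varepsilon\bar M\big).
$$
The second expression shows that $M_n^0/w_n$ takes values in $\Gamma_1$, where
$$
w_n=P_n+(1-\varepsilon)\sum_{j<n}P_j\,w(\ell^jx)=P_n+\frac{1-\varepsilon}{\varepsilon}\sum_{j=1}^nP_j .
$$

We next correct $M_n^0$ so that its double divergence vanishes. Let $\bar\Delta=\bar M:D^2$, and let $\Psi$ be the periodic mean-zero matrix field with $\bar\Delta\Psi=M-\bar M$. It takes values in the span of $\Gamma$, and ${\rm div}^2\Psi=0$ because ${\rm div}^2M=0$. The operator
$$
\mathcal B\Phi=\bar\Delta\Phi-({\rm div}^2\Phi)\,\bar M
$$
satisfies ${\rm div}^2\mathcal B\Phi=0$ for every $\Phi$, and $\mathcal B\Psi=M-\bar M$. Define
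$$
M_n=\bar M+\sum_{j<n}\mathcal B\big(\ell^{-2j}P_j\,\Psi(\ell^jx)\big).
$$
Then ${\rm div}^2M_n=0$, and $M_n$ takes values in the span of $\Gamma$. Every term of $M_n-M_n^0$ contains a derivative of some $P_j$. By (8.2) and $\min w>0$,
$$
|M_n-M_n^0|\le\frac C\ell\sum_{j<n}P_j\le\frac C\ell\,w_n .
$$
So if $\ell$ is large, then for every $n$ the field $a_n=M_n/w_n$ takes values in $\Gamma'$. Its invariant density is $w_n/\int w_n$.

On each cube of the grid $\ell^{-j}\mathbb Z^d$, the function $P_j$ varies by a factor of at most $e^{C/\ell}$, while $m(\ell^jx)$ runs through a full period. Fixing $\ell$ large enough, we get
$$
\int P_{j+1}\le2\varepsilon\int P_j\le\frac12\int P_j,\qquad
\int P_{j+1}^q\ge\frac12\int m^q\int P_j^q\ge2^q\int P_j^q .
$$
Hence $\int w_n\le1/\varepsilon$ and $\|P_n\|_q\ge2^n$. Since $w_n\ge P_n$, the function $\varphi_n=(P_n/\|P_n\|_q)^{q-1}$ satisfies
$$
\|\varphi_n\|_p=1,\qquad\lambda_n:=\frac{\int\varphi_nw_n}{\int w_n}\ge\varepsilon\|P_n\|_q\ge\varepsilon2^n . \tag{8.3}
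$$
By (8.2) and $(\min m)^j\le P_j\le(\max m)^j$, there is a constant $H\ge2$ such that
$$
\|a_n\|_{C^2}+\|\varphi_n\|_{C^2}\le H^n\qquad\text{for all }n\ge1. \tag{8.4}
$$

*Step 3: from space averages to time averages.* Let $v_n$ be the periodic solution of
$$
\tfrac12a_n:D^2v_n=\lambda_n-\varphi_n,\qquad\min v_n=0 .
$$
The Harnack inequality with a right side [13, Theorems 9.20 and 9.22] gives $\|v_n\|_\infty\le CH^n$. After a ball of radius $H^{-n}$ is rescaled to unit size, $a_n$ has a bounded Lipschitz constant. Interior estimates [13, Theorem 9.11] and Sobolev's embedding then give $\|v_n\|_{C^1}\le C_*H^{2n}$.

Given a large $\Lambda$, let $n$ be the least integer with $\varepsilon2^n\ge4\Lambda^{3/2}$, and let $J=\lceil C_*H^{2n}\Lambda\rceil$. Both $H^n$ and $J$ are bounded by a fixed power of $\Lambda$. Set $\delta=\frac12$ and
$$
A(x)=a_n(Jx),\qquad F(x)=\Lambda^{-1/2}\varphi_n(Jx),\qquad v(x)=\Lambda^{-1/2}J^{-2}v_n(Jx).
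$$
Then (5.1) follows from (8.3) and (8.4). Moreover, $\|v\|_{C^1}\le1/\Lambda$, and $\frac12A:D^2v=\lambda-F$ with $\lambda=\Lambda^{-1/2}\lambda_n\ge4\Lambda$.

Itô's formula for $v(X)$ gives, for any starting point,
$$
E\sup_{t\le1}\Big|\int_0^t\theta(s)\big(F(X)-\lambda\big)\,{\rm d}s\Big|\le\frac C\Lambda .
$$
Outside an event of probability $C/\Lambda$, we therefore have, for all $t\le1$,
$$
2\int_0^tF(X)\,{\rm d}s\ge\int_0^t\theta F(X)\,{\rm d}s\ge\frac{\lambda t}2-1\ge2\Lambda t-1 .
$$
This implies (5.2). ∎

### 8.3. Proof of Corollary 1.3

The exponent $p(\Gamma)$ is monotone in $\Gamma$ and is unchanged when $\Gamma$ is multiplied by a positive number. We may thus take $\underline\sigma=1$.

Let $1<K'<K<K''$. A multiple of $\Gamma_{K'}$ lies in the interior of $\Gamma_K$, and $\Gamma_K$ lies in the interior of a multiple of $\Gamma_{K''}$. Hence
$$
p_{K'}\le\underline p\le p_K\le\overline p\le p_{K''}.
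$$
So $\underline p=\overline p=p_K$ at every continuity point of the monotone function $K\mapsto p_K$. This excludes at most countably many $K$.

*Assertion 3.* Fabes and Stroock [10] proved that the Green functions of these operators are uniformly bounded in $L^q$ for some $q>d/(d-1)$ depending on $d$ and $K$. Therefore $p_K<d$.

For the lower bound we use Pucci's radial example [22]. Let $\rho=1+(d-1)/K$. Since $p_K\ge d/2$, we need only consider $\rho<2$. Take a smooth $a:\mathbb R^d\to\Gamma_K$ and a smooth $\phi$ such that, for $|x|\ge1$,
$$
a(x)=I+(K-1)\frac{xx^\top}{|x|^2},\qquad\phi(x)=|x|^{2-\rho}.
$$
Then $a:D^2\phi=0$ for $|x|\ge1$. For $r<\frac12$, the function $u_r=1-r^{2-\rho}\phi(\cdot/r)$ vanishes on $\partial U_1$, and
$$
\max u_r\ge1-2^{\rho-2},\qquad\|a(\cdot/r):D^2u_r\|_{L^p(U_1)}\le Cr^{d/p-\rho}.
$$
Letting $r\to0$ shows that (2.2) fails for $p<d/\rho=dK/(K+d-1)$. This bound tends to $d$ as $K\to\infty$.

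*Assertion 1.* The theorem of Astala, Iwaniec and Martin [2] states that, in the plane, (2.2) holds for every $p>2K/(K+1)$ if $\det a=1$ and $K^{-1/2}I\le a\le K^{1/2}I$. Dividing a $\Gamma_K$-valued field by the square root of its determinant puts it in this class. Together with assertion 3, this gives $p_K=2K/(K+1)$, which is continuous in $K$.

*Assertion 2.* Let $d\ge3$. The Calderón–Zygmund estimate $\|u\|_{W^{2,p}(U_1)}\le C_d\|\Delta u\|_{L^p(U_1)}$, for $u$ vanishing on $\partial U_1$, holds with one constant for all $p\in[d/2,d]$. If $K-1$ is small in terms of $d$, the term $(a-I):D^2u$ can be absorbed. Then $\|u\|_{W^{2,p}}\le2C_d\|a:D^2u\|_p$. Sobolev's embedding gives (2.2) for every $p>d/2$. Hence $p_K=d/2$ on an interval $(1,K_d)$, where the function $K\mapsto p_K$ is in particular continuous. ∎
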